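\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\md}{\,{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tk}{\tilde k}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}

\title{An Asymptotically Optimal Dividend Barrier\\ under a Stochastic Interest Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We maximize unrestricted dividends until ruin under a short rate that may be negative, non-Markovian and correlated with the Brownian part of the surplus. The surplus is a Brownian or a (perturbed) compound Poisson process whose claims have all moments. The rate is subject to moment and regularity conditions, which the Vasicek model with positive long yield satisfies for every correlation. For a portfolio of size $n$ and sufficient initial capital, the value is at least of order $n$. We compute it up to an absolute error that vanishes like a power of $n$. An explicit strategy is optimal to the same accuracy. It waits as long as an optimal stopping problem for the discounting factor says so. Otherwise it uses the barrier belonging to the geometric mean of the short rate and a consol yield. For nonnegative rates and under Cram\'er's condition, we also find the asymptotic range of the values that are compatible with a given regular yield curve.
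\end{abstract}

\noindent{\it 2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 91G30, 60G40

\section{Introduction}
De Finetti \cite{definetti} proposed to value an insurance company by the largest expected discounted amount that it can distribute before ruin. For a constant interest rate this problem is well understood. A barrier strategy is optimal for a Brownian surplus \cite{asmussen} and for a class of L\'evy processes \cite{loeffen}, while general claim sizes may require several bands \cite{azcue}.

Much less is known for a stochastic rate. Finitely many regimes are treated in \cite{JiaPi}. For an Ornstein--Uhlenbeck rate and bounded payout rates, the value function is characterized as a viscosity solution in \cite{eis15}. The case of a deterministic income, where ruin plays no role, is solved in \cite{eis18}. The closest result with ruin is due to Bandini, De Angelis, Ferrari and Gozzi \cite{bandini}. Building on \cite{DeAEk}, they prove that a rate-dependent barrier is optimal for a Brownian surplus and an independent Cox--Ingersoll--Ross rate. Their barrier is a free boundary without a formula, and correlation is discussed only heuristically.

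Our starting point is the paper by Eisenberg, Kremsner and Steinicke \cite{EKS}. They expect a non-linear barrier in the Ornstein--Uhlenbeck model and point out that even the return function of such a barrier is hard to obtain. They therefore replace the ruin time by a horizon that does not depend on the strategy. For a deterministic horizon, the optimal decision can then be read off a single bond price. This raises two questions. What is the barrier when ruin is kept? And how much of the answer is still determined by bond prices?

We answer both questions for a large portfolio. Let $n$ be its size, $\mu$ the expected profit per policy and $\psi$ the ruin probability without dividends. For nonnegative rates, the barrier is
\[
b_t=\mathop{\rm arg\,min}_{b\ge0}\Big\{b-\frac{n^2\mu^2}{r_t\,y_t}\,\psi'(b)\Big\}\;,
\]
where $r_t$ is the short rate and $y_t$ is the yield of a consol. The level is updated on a fine time grid, and $r_ty_t$ is floored at $1/n$. Thus the interest rate model enters only through the geometric mean $\sqrt{r_ty_t}$. If rates can be negative, payments are suspended in the continuation region of an optimal stopping problem for the discounting factor, and the holder of the consol is allowed to defer its coupons.

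Theorem \ref{thm:main} gives the value function and shows that this strategy is optimal, both up to an \emph{absolute} error that vanishes like a power of $n$. It requires claims with all moments (Assumption \ref{ass:claims}) and moment, regularity and covariation bounds for the rate (Assumption \ref{ass:rate}). The stated accuracy holds when the initial capital $x$ satisfies $\psi(x)=O(1/n)$. The rate need not be Markovian, positive or independent of the Brownian part of the surplus, and no shape condition is put on the claim distribution. Under Cram\'er's condition, and for nonnegative rates, the values compatible with one regular yield curve spread over a range of length asymptotic to $(2/R)\log n$, where $R$ is the adjustment coefficient. A fixed model satisfying our assumptions exceeds its deterministic counterpart, in the limit, by $1/R$ times a relative entropy (Theorem \ref{thm:curve}). All these results are asymptotic; we do not identify the exact optimizer for fixed $n$. Unlike in \cite{EKS}, the payout rate is not bounded.

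For a constant rate, approximations of the barrier by Cram\'er--Lundberg asymptotics appear in \cite{GSS}, and a different, diffusive scaling is analyzed in \cite{CY}. The idea of freezing slow variables and solving a local stationary problem comes from the theory of small transaction costs \cite{WW,ST,CRT}. Here the local cost contains the rare event of ruin, which has to be controlled uniformly over all strategies. We do this by charging ruin to the dividend payments that cause it.

Section 2 contains the general result. Section 3 makes it explicit for an Ornstein--Uhlenbeck rate, and Section 4 compares models with the same yield curve.

\section{Dividend Maximization for a Large Portfolio}
Let $\{\mG_t\}$ be a filtration satisfying the usual conditions, with $\mG_0$ trivial and all martingales continuous, for instance a Brownian filtration of any dimension. It carries a standard Brownian motion $W$ and a continuous adapted short rate $r$. The discounting factor is $\Lambda_t=\exp(-\int_0^tr_s\md s)$. A portfolio of size $n$ earns
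\[
L_t=L^n_t=nct+\sigma\sqrt n\,W_t-S^n_t\;,\qquad \sigma\ge0\;.
\]
Here $S^n$ is a compound Poisson process, independent of $\mG_\infty$, with intensity $n\lambda\ge0$ and claims distributed as $U>0$. Let $\{\mF_t\}$ be the augmented filtration generated by $\{\mG_t\}$ and $S^n$.

\begin{Assumption}\label{ass:claims}
We have $\mu:=c-\lambda\E[U]>0$ and $\sigma+\lambda>0$. The claim size $U$ has moments of all orders. If $\sigma=0$, its distribution has no atoms.
\end{Assumption}

Given an initial capital $x\ge0$ and accumulated dividends $D$, the surplus and the ruin time are
\[
X_t=x+L_t-D_t\;,\qquad \tau=\inf\{t\ge0:X_t<0\}\;,
\]
with $D_{0-}=0$ and $X_{0-}=x$. We call $D$ admissible if it is $\{\mF_t\}$-adapted, right-continuous, nondecreasing and constant after $\tau$, and if $\Delta D_t\le(X_{t-}+\Delta L_t)^+$. The return function and the value function are
\[
V_n^D(x)=\E\Big[\int_{[0,\infty)}\Lambda_t\md D_t\Big]\;,\qquad V_n(x)=\sup_DV_n^D(x)\;.
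\]

We write $\tO(e_n)$ for a quantity that is $O(n^\delta e_n)$ for every $\delta>0$, and $O(n^{-\infty})$ for one that is $O(n^{-q})$ for every $q$. These bounds refer to $n\to\infty$ and are uniform in $x$ and $D$. The constant $C$ may change from line to line. Lump sums are integrated over the levels that they cross:
\[
\int f(X)\circ{\rm d}D:=\int f(X_t)\md D^{\rm cont}_t+\sum_t\int_{X_t}^{X_t+\Delta D_t}f(\xi)\md\xi\;.
\]

\subsection{Properties of the functions $\psi$ and $\Phi$}
The ruin probability without dividends, $\psi(\xi)=\Pb[\xi+\inf_tL_t<0]$, does not depend on $n$. We put
\[
\varphi:=-\psi'\ \text{ on }[0,\infty)\;,\qquad m:=\frac{\sigma^2+\lambda\E[U^2]}{2\mu}\;,\qquad
\Phi(s):=\min_{b\ge0}\{b+s\varphi(b)\}\;,
\]
and denote the smallest minimizer by $b^*(s)$. The generator of $L^n$ is $n\mA$, where
\[
\mA f(\xi)=\mu f'(\xi)+\frac{\sigma^2}2f''(\xi)+\lambda\E\big[f(\xi-U)-f(\xi)+Uf'(\xi)\big]\;.
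\]

\begin{Lemma}\label{lem:psi}
(a) The function $\varphi$ is continuous and positive, $\varphi(\xi')\le C\varphi(\xi)$ for $\xi'\ge\xi\ge0$, and $\int_0^\infty\psi(\xi)\md\xi=m$.

(b) The functions $\psi(u)$, $\varphi(u)$ and $\Pb[\inf_{t\ge u}L^1_t<0]$ decay faster than every power of $u$. Moreover, $\Phi(s)=O(s^\delta)$ as $s\to\infty$ for every $\delta>0$.

(c) For every $\delta>0$ and uniformly in $b\ge0$,
\[
\psi(b)+\int_b^\infty\psi(\xi)\md\xi\le Cn^{2\delta}\varphi(b)+O(n^{-\infty})\;.
\]

(d) For admissible $D$, the process $\psi(X_{t\wedge\tau})-\int_{[0,t]}\varphi(X)\circ{\rm d}D$ is a martingale starting at $\psi(x)$. On $\{\tau<\infty\}$ we have $\psi(X_\tau)=1$.
\end{Lemma}

\begin{proof}
We use the following classical facts, see \cite[Chapter 8]{kyprianou} and \cite{AA,DG}. The function $1-\psi$ is a multiple of the scale function and is log-concave, so $\varphi/(1-\psi)$ is nonincreasing on $(0,\infty)$. On $[0,\infty)$, the function $\psi$ is of class $C^2$ if $\sigma>0$, and of class $C^1$ if $\sigma=0$ and $U$ has no atoms. It solves $\mA\psi=0$, and $\varphi(0)>0$. By the Pollaczek--Khinchine formula, $-\inf_tL_t$ has mean $m$ and moments of all orders.

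(a) A zero of $\varphi$ would force $\varphi$, and hence $\psi$, to vanish from there on, which is impossible. For $\xi'\ge\xi\ge1$ we have $\varphi(\xi')\le\varphi(\xi)/(1-\psi(1))$. Continuity and positivity on $[0,1]$ give the remaining cases.

(b) The decay of $\psi$ follows from the moments, and $\varphi(u)\le C\psi(u-1)$ by (a). The third function is at most $\Pb[L^1_u<\mu u/2]+\psi(\mu u/2)$, and $\|L^1_u-\mu u\|_q=O(\sqrt u)$ for every $q$. For $\Phi$, take $b=s^\delta$.

(c) By (a), $\psi(b)\le Cn^\delta\varphi(b)+\psi(n^\delta)$. Also, $\int_b^\infty\psi\le n^\delta\psi(b)+\int_{n^\delta}^\infty\psi$.

(d) It\^o's formula gives a local martingale. Since $\psi$ is bounded, the increasing part is integrable, and we have a martingale. Finally, $X_\tau=0$ is possible only if $\sigma>0$, and then $\psi(0)=1$.
\end{proof}

\subsection{Properties of the discounting factor}
Under negative rates it may be profitable to postpone a payment. We therefore introduce
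\[
\Gamma_t:=\mathop{\rm ess\,sup}_{T\ge t}\E[\Lambda_T|\mG_t]\;,\qquad
N_t:=\E\Big[\int_t^\infty\Gamma_s\md s\Big|\mG_t\Big]\;,\qquad y_t:=\frac{\Gamma_t}{N_t}\;,
\]
where $T$ runs through the finite $\{\mG_t\}$-stopping times. Thus $y$ is the yield of a consol whose coupons may be deferred. The \emph{payout set} and the \emph{effective short rate} are
\[
\mP:=\{t\ge0:\Gamma_t=\Lambda_t\}\;,\qquad \rho_t:=r_t^+\one_{\{t\in\mP\}}\;.
\]
We write $\partial\mP$ for the boundary of $\mP$ relative to $[0,\infty)$.

\begin{Assumption}\label{ass:rate}
(i) There are $p>1$ and $\alpha>0$ with $\|\sup_{s\ge t}\Lambda_s\|_p\le Ce^{-\alpha t}$.

(ii) There is $\gamma\in(0,1]$ such that the random variables
\begin{gather*}
\sup_{t\le s\le t+1}(|r_s|+y_s)\;,\qquad
h^{-\gamma}\sup_{t\le s\le t+h}\big(|r_s-r_t|+|\log(N_s/N_t)|\big)\;,\\
h^{-\gamma}\,{\rm Leb}\{s\in[t,t+1]:{\rm dist}(s,\partial\mP)\le h\}
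\end{gather*}
are bounded in every $L^q$, $q<\infty$, uniformly in $t\ge0$ and $h\in(0,1]$.

(iii) We have $|{\rm d}\langle\Gamma,W\rangle_t|\le C\,\Gamma_t\md t$.
\end{Assumption}

\begin{Remark}
If $r\ge0$, then $\Gamma=\Lambda$, $\mP=[0,\infty)$ and $\rho=r$, and $y$ is the ordinary consol yield. In this case, (iii) and the last part of (ii) hold automatically.
\end{Remark}

Both assumptions are in force for the rest of this section. By (i) and \cite[Appendix D]{KS}, we have $\Gamma=\Gamma_0+M-K$ with a uniformly integrable martingale $M$ and a continuous nondecreasing process $K$ that grows only on $\mP$. In particular, $\Gamma$ and $N$ are continuous and $\mP$ is closed. Doob's inequality yields
\begin{equation}\label{eq:decay}
\Big\|\sup_{s\ge t}(\Gamma_s+N_s)\Big\|_p\le Ce^{-\alpha t}\;.
\end{equation}
Hence $\Gamma_t=\E[K_\infty-K_t|\mG_t]$. By independence, all $\{\mG_t\}$-martingales are $\{\mF_t\}$-martingales.

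For $s\le t$ and $T\ge s$ we have $\Lambda_T\le\Lambda_{T\vee t}+\int_s^tr_u^+\Lambda_u\md u$. So $\Gamma+\int_0^\cdot r_u^+\Lambda_u\md u$ is a submartingale, that is, ${\rm d}K_t\le r_t^+\Lambda_t\md t$. On an interval contained in $\mP$, the martingale $M$ has finite variation and is therefore constant. As $\partial\mP$ is a Lebesgue null set by (ii), we obtain
\[
{\rm d}K_t=k_t\md t\;,\qquad k_t:=\rho_t\Lambda_t=\rho_ty_tN_t\;.
\]

We now fix the time grid. Let
\[
\kappa:=\frac\gamma{1+\gamma}\;,\qquad h:=n^{-1/(1+\gamma)}\;,\qquad\text{so that}\qquad h^\gamma=\frac1{nh}=n^{-\kappa}\ge n^{-1/2}\;.
\]
Put $t_j=jh$ and $I_j=[t_j,t_{j+1})$. We call $j$ \emph{switching} if the closure of $I_j$ meets $\partial\mP$. Every other $I_j$ is either contained in $\mP$ or disjoint from it. Further, let
\[
\tk_t:=k_t\vee\frac{N_t}n\;,\qquad s_t:=\frac{n^2\mu^2N_t}{\tk_t}=\frac{n^2\mu^2}{(\rho_ty_t)\vee n^{-1}}\le\mu^2n^3\;.
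\]
A subscript $j$ on these processes means evaluation at $t_j$.

\begin{Lemma}\label{lem:grid}
We have $h\sum_j\E[\tk_j(1+\rho_jy_j)]=O(1)$ and
\begin{align}
&\sum_j\E\Big[\int_{I_j}|k_t-\tk_j|\md t\Big]+h\sum_j\E\big[\tk_j\one_{\{j\text{ switching}\}}\big]=O(n^{-\kappa})\;,\label{eq:grid1}\\
&h\sum_j\E\big[\tk_j(\Phi(s_j)-m)\big]=\E\Big[\int_0^\infty\Big(\Phi\Big(\frac{n^2\mu^2}{\rho_ty_t}\Big)-m\Big)\md K_t\Big]+\tO(n^{-\kappa})\;.\label{eq:grid2}
\end{align}
\end{Lemma}

\begin{proof}
On each unit time interval we apply H\"older's inequality, using \eqref{eq:decay} for the factor $\Gamma+N$ and Assumption \ref{ass:rate}(ii) for the other factors. The resulting bounds are summable. This gives the first claim.

If $j$ is not switching and $t\in I_j$, then
\[
|k_t-\tk_j|\le|r_t^+\Lambda_t-r_j^+\Lambda_j|+N_j/n\;,
\]
which contributes $O(h^\gamma)$. All points of a switching interval lie within distance $h$ of $\partial\mP$, so these intervals contribute $O(h^\gamma)$ as well. This proves \eqref{eq:grid1}.

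Let $\ell_n=\Phi(\mu^2n^3)=\tO(1)$ and
\[
G_t:=\tk_t\Phi(s_t)=\min_{b\ge0}\{\tk_tb+n^2\mu^2N_t\varphi(b)\}\le\ell_n\tk_t\;.
\]
The process $G$ differs from $k\,\Phi(n^2\mu^2N/k)$, read as $0$ if $k=0$, only where $k<N/n$. There both are at most $\ell_nN/n$. Using the minimizer for one time as a competitor for the other, we find
\[
|G_t-G_j|\le2\ell_n\Big(|\tk_t-\tk_j|+(\tk_t+\tk_j)\,|\log(N_t/N_j)|\Big)
\]
if the logarithm is at most $1$ in modulus. Otherwise this inequality follows from $G\le\ell_n\tk$. Integrating and using \eqref{eq:grid1} gives \eqref{eq:grid2}.
\end{proof}

\subsection{The cost of ruin}
We compare every strategy with
\[
V_n^0(x):=x\Gamma_0+n\mu N_0+\sigma\sqrt n\,\E\big[\langle\Gamma,W\rangle_\infty\big]\;.
\]
For admissible $D$, define the holding cost and the ruin cost by
\[
H:=\E\Big[\int_0^\tau X_t\md K_t\Big]\;,\qquad
Q:=n\mu N_0\psi(x)+n\mu\sum_j\E\Big[N_j\int_{I_j}\varphi(X)\circ{\rm d}D\Big]\;.
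\]

\begin{Lemma}\label{lem:ruin}
For every admissible $D$ we have $\E[\Gamma_\tau;\tau<\infty]=\tO(n^{-1})(1+Q)$ and
\[
V_n^D(x)=V_n^0(x)-\E\Big[\int(\Gamma_t-\Lambda_t)\md D_t\Big]-H-Q+\tO(n^{-\kappa})(1+Q)\;.
\]
\end{Lemma}

\begin{proof}
$\bullet$ Let $E_j$ be the event that ruin would occur even if all payments at times $t\ge t_j$ were cancelled. These events increase to $\{\tau<\infty\}$. The probability $\Pb[E_j|\mF_{t_j}]$ equals $1$ on $\{\tau<t_j\}$ and $\psi(X_{t_j-})$ otherwise. By Lemma \ref{lem:psi}(d),
\begin{equation}\label{eq:charge}
\Pb[E_{j+1}\setminus E_j\,|\,\mF_{t_j}]=\E\Big[\int_{I_j}\varphi(X)\circ{\rm d}D\,\Big|\,\mF_{t_j}\Big]\;.
\end{equation}
Let $J$ be the smallest $j\ge0$ for which $E_{j+1}$ occurs. Then $Q=n\mu\E[N_{t_J};\tau<\infty]<\infty$ and $\tau\ge t_J$.

$\bullet$ We show that ruin follows shortly after $t_J$. Fix $\delta\in(0,\kappa)$. Let $B_j$ be the event that at least one of the following holds:
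\[
\inf_{u\ge t_{j+2}}L_u<L_{t_{j+1}}\;,\qquad
\sup_{[t_j,t_{j+2}]}|\log(N/N_j)|>n^{\delta-\kappa}\;,\qquad
\sup_{[t_j,t_{j+2}]}y>n^\delta\;.
\]
This event does not depend on $D$. Since $nh=n^\kappa$, Lemma \ref{lem:psi}(b) and Assumption \ref{ass:rate}(ii) give $\Pb[B_j]=O(n^{-\infty})$ uniformly in $j$. By \eqref{eq:decay} and H\"older's inequality,
\[
\sum_j\E\Big[\one_{B_j}\sup_{t\ge t_j}(\Gamma_t+N_t)\Big]=O(n^{-\infty})\;.
\]
If $t_{J+1}<\tau<\infty$, the definition of $E_{J+1}$ provides $u\ge\tau$ with $x+L_u<D_{t_{J+1}-}\le x+L_{t_{J+1}}$. Outside $B_J$ we therefore have $\tau\in[t_J,t_{J+2}]$. As $\Gamma=yN$, it follows that
\begin{equation}\label{eq:Ntau}
\begin{split}
n\mu\E[N_\tau;\tau<\infty]&=\big(1+O(n^{\delta-\kappa})\big)Q+O(n^{-\infty})\;,\\
\E[\Gamma_\tau;\tau<\infty]&\le Cn^{\delta-1}Q+O(n^{-\infty})\;.
\end{split}
\end{equation}

$\bullet$ Integrate $\Gamma X$ by parts up to $t\wedge\tau$. Before ruin, $0\le X\le x+L$. Moreover, $\sup_t|M_t|\in L^{p'}$ for $1<p'<p$, because $K_\infty\le\int_0^\infty r_u^+\Lambda_u\md u$. So the stochastic integrals are martingales, by the inequalities of Burkholder--Davis--Gundy and H\"older. Also $\E[\Gamma_tX_t;t<\tau]\to0$ by \eqref{eq:decay}. Letting $t\to\infty$, we get
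\begin{equation}\label{eq:parts}
\begin{split}
\E\Big[\int\Gamma_t\md D_t\Big]={}&V_n^0(x)-H-n\mu\E[N_\tau;\tau<\infty]\\
&-\sigma\sqrt n\,\E\big[\langle\Gamma,W\rangle_\infty-\langle\Gamma,W\rangle_\tau\big]+\E\big[\Gamma_\tau|X_\tau|;\tau<\infty\big]\;.
\end{split}
\end{equation}
By Assumption \ref{ass:rate}(iii), the covariation term is at most $C\sqrt n\,\E[N_\tau;\tau<\infty]$ in modulus. The deficit $|X_\tau|$ is at most the claim that causes ruin. By the compensation formula, the last term is therefore at most
\[
n^\delta\E[\Gamma_\tau;\tau<\infty]+n\lambda N_0\E[U;U>n^\delta]\;,
\]
and the second summand is $O(n^{-\infty})$. Now insert \eqref{eq:Ntau} and recall that $\delta$ is arbitrarily small.
\end{proof}

\subsection{An upper bound for the return function}
Fix a deterministic sequence $\ell_n=\tO(1)$ with $\ell_n\ge1$. For $\mG_{t_j}$-measurable random variables $\beta_j\in[0,\ell_n]$, put
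\[
\mathcal C(\beta):=n\mu N_0\psi(x)+h\sum_j\E\big[\tk_j(\beta_j-m)\big]\;.
\]
By Lemma \ref{lem:grid}, $\mathcal C(\beta)=\tO(1)(1+n\psi(x))$.

\begin{Lemma}\label{lem:upper}
Suppose that the admissible strategy $D$ satisfies
\begin{equation}\label{eq:cond}
\frac1{n\mu}\sum_j\E\Big[\tk_j\int_{I_j}(\beta_j-X)^+\circ{\rm d}D\Big]\le Q-n\mu N_0\psi(x)+\tO(n^{-\kappa})\;.
\end{equation}
Then $V_n^D(x)\le V_n^0(x)-\mathcal C(\beta)+\tO(n^{-\kappa})(1+n\psi(x))$.
\end{Lemma}

\begin{proof}
Let $f(\xi)=\frac12\big((\beta_j-\xi)^+\big)^2$. Its derivative is Lipschitz with constant $1$, so
\[
\mA f(\xi)\le\mu f'(\xi)+\mu m=\mu\big(m-\beta_j+\xi\wedge\beta_j\big)\;.
\]
On $\{\tau\ge t_j\}$, apply It\^o's formula to $f(X)$ on $I_j\cap[0,\tau]$. The initial value is at most $\ell_n^2/2$ and the final value is nonnegative. Dividends raise $f(X)$ by $\int(\beta_j-X)^+\circ{\rm d}D$. Hence
\[
\E\Big[\int_{I_j}(\beta_j-X)^+\circ{\rm d}D\,\Big|\,\mF_{t_j}\Big]\ge n\mu\,\E\Big[\int_{I_j\cap[0,\tau)}(\beta_j-m-X_t\wedge\beta_j)\md t\,\Big|\,\mF_{t_j}\Big]-\frac{\ell_n^2}2\;.
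\]
Multiply by $\tk_j/(n\mu)$, take expectations and sum over $j$. Three errors have to be estimated.

$\bullet$ The terms $\ell_n^2/2$ contribute $O(\ell_n^2/(nh))=\tO(n^{-\kappa})$.

$\bullet$ We have $\tk_j(X_t\wedge\beta_j)\le k_tX_t+\ell_n|k_t-\tk_j|$ before ruin. By \eqref{eq:grid1}, the terms containing $X_t$ contribute at most $H+\tO(n^{-\kappa})$ in modulus.

$\bullet$ Extending the integrals of $\tk_j(\beta_j-m)$ beyond $\tau$ adds at most
\[
\ell_n\big(\E[K_\infty-K_\tau]+O(n^{-\kappa})\big)\;.
\]
Since $\E[K_\infty-K_\tau]=\E[\Gamma_\tau;\tau<\infty]$, this is $\tO(n^{-\kappa})(1+Q)$ by Lemma \ref{lem:ruin}.

Together with \eqref{eq:cond} and Lemma \ref{lem:ruin}, we obtain for some $0\le e_n=\tO(n^{-\kappa})$
\[
(1+e_n)(H+Q)\ge\mathcal C(\beta)-e_n\;,\qquad V_n^0(x)-V_n^D(x)\ge(1-e_n)(H+Q)-e_n\;.
\]
These two inequalities give the claim.
\end{proof}

\subsection{The return function of a barrier strategy}
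Let $b_j\ge0$ be $\mG_{t_j}$-measurable. The \emph{barrier strategy} with levels $(b_j)$ pays out any excess over $b_j$ at times in $\mP\cap I_j$ and pays nothing outside $\mP$. That is, until ruin,
\[
D_t=\sup\big\{(x+L_u-b_j)^+:\ j\ge0,\ u\in\mP\cap I_j,\ u\le t\big\}\;,\qquad\sup\emptyset:=0\;.
\]
Since $\mP$ is closed, $D$ is right-continuous and admissible, and $\int(\Gamma_t-\Lambda_t)\md D_t=0$.

\begin{Lemma}\label{lem:barrier}
If $\beta_j:=b_j+s_j\varphi(b_j)\le\ell_n$ for all $j$, then the barrier strategy satisfies
\[
V_n^D(x)=V_n^0(x)-\mathcal C(\beta)+\tO(n^{-\kappa})(1+n\psi(x))\;.
\]
\end{Lemma}

\begin{proof}
$\bullet$ \emph{The ruin cost.} On $E_{j+1}\setminus E_j$ there are $t\in I_j$ and $u\ge t$ with $L_u<L_t-b_j$. A company that starts at time $t_j$ with capital $b_j$, reflects at $b_j$ during $I_j$ and pays nothing afterwards is then ruined too. Its expected dividends are at most
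\[
\E\Big[\sup_{t\le h}L_t\Big]=n\mu h+\E\Big[-\inf_{t\le h}L_t\Big]\le n\mu h+m\;,
\]
and they are all paid at the level $b_j$. Lemma \ref{lem:psi}(d) gives
\begin{equation}\label{eq:window}
\Pb[E_{j+1}\setminus E_j\,|\,\mF_{t_j}]\le\psi(b_j)+\varphi(b_j)(n\mu h+m)\;.
\end{equation}
Note that $n^2\mu^2N_j\varphi(b_j)=\tk_js_j\varphi(b_j)\le\tk_j\ell_n$. By \eqref{eq:charge}, Lemma \ref{lem:psi}(c) and Lemma \ref{lem:grid},
\[
Q\le n\mu N_0\psi(x)+h\sum_j\E\big[\tk_js_j\varphi(b_j)\big]+\tO\Big(\frac1{nh}\Big)\;.
\]

$\bullet$ \emph{The holding cost.} For $t\in I_j$, let $Y_t=\sup_{t_j\le u\le t}L_u-L_t$. Before ruin we have $X_t\le b_j$ if $t\in\mP$, and $X_t\le(b_j-Y_t)^+$ if $I_j\subset\mP$. Since $k$ vanishes outside $\mP$, \eqref{eq:grid1} yields
\[
H\le\sum_j\E\Big[\tk_j\int_{I_j}\big(b_j-Y_t+(Y_t-b_j)^+\big)\md t\Big]+\tO(n^{-\kappa})\;.
\]
The variable $Y_t$ is independent of $\mF_{t_j}$ and distributed as $-\inf_{u\le n(t-t_j)}L^1_u$. With $Z=-\inf_uL^1_u$, Lemma \ref{lem:psi}(b) and the Cauchy--Schwarz inequality give
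\[
\int_{I_j}(m-\E[Y_t])\md t\le\frac1n\int_0^\infty\E\Big[Z;\inf_{u\ge v}L^1_u<0\Big]\md v\le\frac Cn\;.
\]
Moreover, $\E[(Y_t-b_j)^+|\mF_{t_j}]\le\int_{b_j}^\infty\psi$ and $\varphi(b_j)\le\ell_n(1+\rho_jy_j)/(n\mu)^2$. By Lemmas \ref{lem:psi}(c) and \ref{lem:grid},
\[
H\le h\sum_j\E\big[\tk_j(b_j-m)\big]+\tO(n^{-\kappa})\;.
\]
Thus $H+Q\le\mathcal C(\beta)+\tO(n^{-\kappa})$, and Lemma \ref{lem:ruin} gives the lower bound for $V_n^D(x)$.

$\bullet$ \emph{The upper bound.} We check \eqref{eq:cond}. Payments at the level $b_j$ contribute equally to both sides, because $\tk_j(\beta_j-b_j)=n^2\mu^2N_j\varphi(b_j)$. If $j$ is not switching, the only other possible payment in $I_j$ is a lump sum at $t_j$. It adds at most $\ell_n^2/2$ to the integral on the left, and these terms total $\tO(1/(nh))$.

If $j$ is switching, the amount paid in $I_j$ at levels below $\beta_j$ is at most $\ell_n$ plus the oscillation of $L$ on $I_j$. For every $\delta>0$, this oscillation is at most $n^{1+\delta}h$ outside an event of probability $O(n^{-\infty})$, and its $L^q$-norms are $O(nh)$. By \eqref{eq:grid1} and H\"older's inequality, the switching intervals contribute $\tO(n^{-\kappa})$. So Lemma \ref{lem:upper} applies.
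\end{proof}

\subsection{Derivation of the value function}
Minimizing $\beta_j$ in Lemma \ref{lem:barrier} gives the candidate
\begin{equation}\label{eq:candidate}
\begin{split}
v_n(x):={}&x\Gamma_0+n\mu N_0\big(1-\psi(x)\big)+\sigma\sqrt n\,\E\big[\langle\Gamma,W\rangle_\infty\big]\\
&-\E\Big[\int_0^\infty\Big(\Phi\Big(\frac{n^2\mu^2}{\rho_ty_t}\Big)-m\Big)\md K_t\Big]\;.
\end{split}
\end{equation}

\begin{Theorem}[Verification Theorem]\label{thm:main}
Let Assumptions \ref{ass:claims} and \ref{ass:rate} hold, and let $D^*$ be the barrier strategy with levels
\[
b_j=b^*\Big(\frac{n^2\mu^2}{(\rho_{t_j}y_{t_j})\vee n^{-1}}\Big)\;,\qquad t_j=jn^{-1/(1+\gamma)}\;.
\]
For every $\varepsilon>0$ there is a constant $C$ such that, for all large $n$ and all $x\ge0$,
\[
|V_n(x)-v_n(x)|+\big(V_n(x)-V_n^{D^*}(x)\big)\le C\,n^{-\frac\gamma{1+\gamma}+\varepsilon}\big(1+n\psi(x)\big)\;.
\]
The last factor is bounded, for instance, if $x\ge n^\delta$ for some fixed $\delta>0$.
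\end{Theorem}

\begin{proof}
Take $\beta_j=\Phi(s_j)$ and $\ell_n=1+\Phi(\mu^2n^3)$, which is $\tO(1)$ by Lemma \ref{lem:psi}(b). The definition of $\Phi$ shows that, for all $\xi\ge0$,
\[
\tk_j(\beta_j-\xi)^+\le\tk_js_j\varphi(\xi)=n^2\mu^2N_j\varphi(\xi)\;.
\]
Hence \emph{every} admissible strategy satisfies \eqref{eq:cond}, without an error term. Lemma \ref{lem:upper} bounds $V_n(x)$ from above by $V_n^0(x)-\mathcal C(\beta)$, up to the stated error. By Lemma \ref{lem:barrier}, $D^*$ attains this bound up to the same error. Finally, $V_n^0(x)-\mathcal C(\beta)=v_n(x)+\tO(n^{-\kappa})$ by \eqref{eq:grid2}.
\end{proof}

In economic terms, a reserve $b$ costs interest of about $\rho_tb$ per unit of time. It lets ruin happen at a rate of about $n\mu\varphi(b)$, and ruin destroys future profits worth $n\mu/y_t$. The short rate thus prices the reserve, while the consol yield prices what the reserve protects. For a constant rate $q$ we have $\rho=y=q$. On the payout set, the company therefore acts as it would under the constant rate $\sqrt{\rho_ty_t}$.

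For light tails the formulas become logarithmic. \emph{Cram\'er's condition} requires some $R>0$ with
\[
\tfrac12\sigma^2R^2+\lambda\big(\E[e^{RU}]-1\big)=cR\;,\qquad\lambda\E[Ue^{RU}]<\infty\;.
\]
It implies $\psi(\xi)\sim C_\psi e^{-R\xi}$ for some $C_\psi>0$, see \cite{AA,DG}.

\begin{Theorem}\label{thm:cramer}
In addition to Assumptions \ref{ass:claims} and \ref{ass:rate}, let Cram\'er's condition hold, and let $n\psi(x_n)\to0$. Then
\[
V_n(x_n)=V_n^0(x_n)+\Gamma_0\Big(m-\frac1R\Big)-\frac1R\,\E\Big[\int_0^\infty\log\frac{C_\psi R^2\mu^2n^2}{\rho_ty_t}\md K_t\Big]+o(1)\;.
\]
Let $w$ be continuous and $\{\mG_t\}$-adapted, with values in a compact subset of $(0,\infty)$. The barrier strategy $D$ with levels $b_j=R^{-1}\log^+(C_\psi R^2s_j/w_{t_j})$ satisfies
\[
\lim_{n\to\infty}\big(V_n(x_n)-V_n^D(x_n)\big)=\frac1R\,\E\Big[\int_0^\infty(w_t-1-\log w_t)\md K_t\Big]\;.
\]
\end{Theorem}

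\begin{proof}
The function $\varphi/(1-\psi)$ is monotone, and its tail integral is $-\log(1-\psi(\xi))\sim C_\psi e^{-R\xi}$. Comparing it with its averages over $[\xi-\varepsilon,\xi]$ and $[\xi,\xi+\varepsilon]$ gives $\varphi(\xi)\sim C_\psi Re^{-R\xi}$. As $b^*(s)\to\infty$, it follows that
\[
\Phi(s)-\frac{1+\log(C_\psi R^2s)}R\to0\qquad(s\to\infty)\;.
\]
For all $s>0$, this difference is at most $C(1+\log^+(1/s))$ in modulus. Moreover, $k|\log(\rho y)|\le N+k\rho y$ is integrable with respect to ${\rm d}t\otimes{\rm d}\Pb$. Dominated convergence in \eqref{eq:candidate} and $\E[K_\infty]=\Gamma_0$ give the first claim.

For the second claim, $b_j+s_j\varphi(b_j)-\Phi(s_j)$ is bounded by a constant. It equals $(w_{t_j}-1-\log w_{t_j})/R+o(1)$ uniformly on $\{s_j\ge n\}$. By Lemma \ref{lem:grid}, $h\sum_j\E[\tk_j;s_j<n]\to0$. Now apply Lemma \ref{lem:barrier}, Theorem \ref{thm:main}, \eqref{eq:grid1} and dominated convergence.
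\end{proof}

The limit vanishes only if $w=1$ almost everywhere with respect to ${\rm d}K\,{\rm d}\Pb$. So the geometric mean cannot be replaced by another rate of the form $\sqrt{w\rho y}$.

\section{Dividend Maximization with an Ornstein--Uhlenbeck Rate}
Let $B$ be a standard $\{\mG_t\}$-Brownian motion with $\langle B,W\rangle_t=\chi t$, where $\chi\in[-1,1]$. We consider
\[
{\rm d}r_t=a(\theta-r_t)\md t+\nu\md B_t\;,\qquad a,\nu>0\;,\qquad\tilde\theta:=\theta-\frac{\nu^2}{2a^2}>0\;.
\]
The last condition says that the long yield is positive. It is also the standing assumption of \cite{EKS}, where $\chi=0$. By the Markov property, $\Gamma_t=\Lambda_tg(r_t)$ and $N_t=\Lambda_tA(r_t)$, where
\[
g(r)=\sup_T\E_r[\Lambda_T]\;,\qquad A(r)=\E_r\Big[\int_0^\infty\Lambda_tg(r_t)\md t\Big]\;.
\]

\subsection{Properties of the functions $g$ and $A$}
The threshold in the next lemma, and its derivation by a change of measure, go back to the problem with deterministic income in \cite{eis18}. Put
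\[
F(r):=e^{-r/a}\int_0^\infty u^{\tilde\theta/a-1}\exp\Big\{-\frac{u^2}2+\frac{\sqrt{2a}}\nu\Big(r-\theta+\frac{\nu^2}{a^2}\Big)u\Big\}\md u\;.
\]

\begin{Lemma}\label{lem:OU}
The function $F$ has a unique minimizer $r^*$, which is positive. We have $g(r)=F(r\wedge r^*)/F(r^*)$ and $\mP=\{t:r_t\ge r^*\}$. Assumption \ref{ass:rate} holds for every $\gamma<1/2$.
\end{Lemma}

\begin{proof}
$\bullet$ We have $\Lambda_t=\exp\{(r_t-r_0)/a-\theta t-\nu B_t/a\}$. Choose $p'>p>1$ with $\theta>p'\nu^2/(2a^2)$. The supremum of $e^{-\theta t-\nu B_t/a}$ over $[i,i+1]$ decays exponentially in $L^{p'}$, and that of $e^{r_t/a}$ is bounded in every $L^q$. This gives Assumption \ref{ass:rate}(i).

$\bullet$ Raising $r_0$ by $\varepsilon$ raises $r_t$ by $\varepsilon e^{-at}$ and lowers $\log\Lambda_t$ by $\varepsilon(1-e^{-at})/a$. Hence $g$ is nonincreasing, and $\log g$ and $\log A$ are Lipschitz with constant $1/a$. Clearly $g(r)>1$ for $r<0$. If $g>1$ everywhere, then $K=0$, which contradicts $\E[K_\infty]=\Gamma_0\ge1$. So $\{g=1\}=[r^*,\infty)$ for some finite $r^*$, and it is optimal to stop on entering this set.

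$\bullet$ Change the measure by the stochastic exponential of $-\nu B/a$. The long-term mean of $r$ becomes $\theta-\nu^2/a^2$. The function $e^{r/a}F(r)$ is the increasing positive eigenfunction of the new generator with eigenvalue $\tilde\theta$. For the first passage time $T$ to a level $z\ge r$, this gives $\E_r[\Lambda_T]=F(r)/F(z)$. Hence $r^*$ minimizes $F$, and the formula for $g$ follows. The function $F$ is strictly log-convex and solves $\frac12\nu^2F''+a(\theta-r)F'=rF$. So the minimizer is unique, and $r^*=\nu^2F''(r^*)/(2F(r^*))>0$.

$\bullet$ The Lipschitz bounds give $y_t\le Ce^{2|r_t|/a}$ and
\[
|\log(N_s/N_t)|\le\int_t^s|r_u|\md u+\frac{|r_s-r_t|}a\;.
\]
Gaussian estimates now yield the first two parts of (ii). For the third, let $\omega$ be the largest increment of $r$, in modulus, over a lag of at most $h$ within $[(t-1)^+,t+2]$. Kolmogorov's criterion gives $\|\omega\|_q\le C_qh^\gamma$. The set in (ii) is contained in $\{s\in[t,t+1]:|r_s-r^*|\le\omega\}$. Its measure is at most $2\omega/\nu^2$ times the largest local time that $r$ accumulates at any level during $[t,t+1]$. By the Barlow--Yor inequality \cite{BY}, the $L^q$-norm of this local time is bounded by a multiple of the $H^q$-norm of the semimartingale $r_{t+\cdot}-r_t$ on $[0,1]$, and hence uniformly in $t$.

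$\bullet$ Finally, ${\rm d}\langle\Gamma,W\rangle_t=\chi\nu\Lambda_tg'(r_t)\md t$ and $|g'|\le g/a$, which gives (iii).
\end{proof}

\subsection{The barrier}
By Lemma \ref{lem:OU}, Theorem \ref{thm:main} applies for every correlation and every surplus satisfying Assumption \ref{ass:claims}. For a given $\varepsilon>0$, a choice of $\gamma$ close to $1/2$ makes the error $O(n^{-1/3+\varepsilon})$ whenever $n\psi(x)$ is bounded.

\begin{Example}
For a Brownian surplus, that is $\lambda=0$, we have $\psi(\xi)=e^{-R\xi}$ with $R=2\mu/\sigma^2$, and $m=1/R$. Hence $b^*(s)=R^{-1}\log^+(R^2s)$. Up to the time grid and the floor $1/n$, the barrier of Theorem \ref{thm:main} is
\[
b_n(r)=\begin{cases}\dfrac{\sigma^2}{2\mu}\,\log^+\dfrac{4\mu^4n^2A(r)}{\sigma^4\,r}&:\ r\ge r^*\;,\\[2mm]\infty&:\ r<r^*\;.\end{cases}
\]
We have $\Phi(s)-m=b^*(s)$ if $R^2s\ge1$. By Assumption \ref{ass:rate}(ii), the remaining values of $s$ contribute $O(n^{-\infty})$ to \eqref{eq:candidate}. Uniformly in $x\ge R^{-1}\log n$, we thus obtain
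\begin{align*}
V_n(x)={}&xg(r_0)+n\mu A(r_0)\big(1-e^{-Rx}\big)+\chi\nu\sigma\sqrt n\,\E\Big[\int_0^\infty\Lambda_tg'(r_t)\md t\Big]\\
&-\E\Big[\int_0^\infty\Lambda_t\,r_t\,b_n(r_t)\one_{\{r_t\ge r^*\}}\md t\Big]+O(n^{-1/3+\varepsilon})\;.
\end{align*}
Correlation changes the value at order $\sqrt n$, but it does not enter the barrier.
\end{Example}

\section{Dividend Maximization with a Given Yield Curve}
In this section, Assumption \ref{ass:claims} and Cram\'er's condition hold. We are given bond prices $P(t)=\exp(-\int_0^tf_s\md s)\le Ce^{-\alpha t}$, where the forward curve $f$ is nonnegative, bounded and uniformly H\"older continuous. Put $\bar N_t=\int_t^\infty P(s)\md s$ and $\bar y_t=P(t)/\bar N_t$. Since $\bar y\le\sup f$, the deterministic rate $r=f$ satisfies Assumption \ref{ass:rate}. We denote its value function by $\bar V_n$.

A \emph{calibrated model} is a nonnegative, locally integrable, progressively measurable rate with $\E[\Lambda_t]=P(t)$ for all $t$. It may be defined on any filtration with respect to which $L$ is a L\'evy process, and strategies may use this filtration. In particular, it may depend on $n$, on $W$ and on the claims.

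\begin{Theorem}\label{thm:curve}
Under the assumptions of this section, let $x_n\ge(3/R)\log n$.

(a) Taking the supremum and the infimum over all calibrated models,
\begin{align*}
\sup V_n(x_n)&=x_n+n\mu\bar N_0+O(1)\;,\\
\inf V_n(x_n)&=x_n+n\mu\bar N_0-\frac2R\log n+O(\log\log n)\;.
\end{align*}

(b) For a fixed calibrated model as in Section 2 that satisfies Assumption \ref{ass:rate},
\[
\lim_{n\to\infty}\big(V_n(x_n)-\bar V_n(x_n)\big)=\frac1R\,\E\Big[\int_0^\infty r_t\Lambda_t\log\frac{r_ty_t}{f_t\bar y_t}\md t\Big]\;.
\]
The limit is finite and nonnegative. It vanishes only if $r=f$ almost surely.
\end{Theorem}

\begin{proof}
(a) $\bullet$ Integration by parts as in \eqref{eq:parts}, now with $\Gamma=\Lambda$ and $K=1-\Lambda$, gives
\[
V_n^D(x)\le x+n\mu\bar N_0+\E[|X_\tau|;\tau<\infty]\;.
\]
The process $e^{-RX_{t\wedge\tau}}-R\int_{[0,t]}e^{-RX}\circ{\rm d}D$ is a local martingale. We have $e^{-R\xi}\le C\varphi(\xi)$ for $\xi\ge0$, and $\E[\int\varphi(X)\circ{\rm d}D]\le1$ by Lemma \ref{lem:psi}(d). Fatou's lemma yields $\E[e^{R|X_\tau|};\tau<\infty]\le C$. So $V_n(x)\le x+n\mu\bar N_0+C$ in every calibrated model.

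$\bullet$ To approach this bound, fix $\varepsilon\in(0,1)$. Let $T$ be independent of $L$ and known at time $0$, with $\Pb[T=i\varepsilon]=P(i\varepsilon)-P(i\varepsilon+\varepsilon)$ for $i=0,1,\dots$ Then
\[
\Lambda_t=\varepsilon P(t)+(1-\varepsilon)\min\Big\{1,\frac{(P(t)-P(T+\varepsilon))^+}{P(T)-P(T+\varepsilon)}\Big\}
\]
defines a calibrated model. Paying out everything at time $T$ earns at least
\[
(1-\varepsilon)\big(x_n+n\mu\E[T\wedge\tau]\big)\ge(1-\varepsilon)\big(x_n+n\mu(1-\psi(x_n))(\bar N_0-\varepsilon)\big)\;.
\]
Letting $\varepsilon\to0$ and using $n\psi(x_n)\to0$ proves the first formula.

$\bullet$ Now use the constant barrier $b=(2/R)\log(n\log n)$, which lies below $x_n$ for large $n$. The holding cost is at most $b$. Since $\Lambda\le1$, in every calibrated model
\[
V_n(x_n)\ge x_n+n\mu\bar N_0-b-n\mu\int_0^\infty\min\{P(t),\Pb[\tau\le t]\}\md t\;.
\]
As in \eqref{eq:window}, $\Pb[\tau\le t]\le C(1+nt)e^{-Rb}$. Splitting the integral at $\alpha^{-1}\log n$ shows that the last term is $O(1)$. On the other hand, Theorem \ref{thm:cramer} gives $\bar V_n(x_n)=x_n+n\mu\bar N_0-(2/R)\log n+O(1)$. This proves the second formula.

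(b) Put $\bar k_t=\E[k_t]=f_tP(t)$ and note that $\E[N_t]=\bar N_t$. Subtracting the two expansions of Theorem \ref{thm:cramer} gives the limit and its finiteness. Since $ry=k/N$ and $f\bar y=\bar k/\bar N$, the expectation is the relative entropy of the probability measure $k_t\md t\md\Pb$ with respect to the probability measure $(\bar k_tN_t/\bar N_t)\md t\md\Pb$. It is therefore nonnegative, and it vanishes only if $k=f\bar yN$.

In that case, fix $t$ and let $u(s)=\E[N_s|\mG_t]$ for $s\ge t$. Both $u$ and $\bar N$ solve $u''=f\bar y\,u$ and vanish at infinity. As $f\bar y\ge0$, a solution that vanishes at $t$ and at infinity is zero. So $u$ is a multiple of $\bar N$. It follows that $y_t=-u'(t)/u(t)=\bar y_t$, and then $r_t=f_t$.
\end{proof}

Thus, for a large portfolio, randomness of a nonnegative rate as in (b) strictly raises the value, whatever its correlation with the surplus. The gain stays bounded although the value grows at least linearly in $n$.

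\begin{Remark}
Nonnegativity is essential. Consider the Ornstein--Uhlenbeck model and the deterministic model with the same bond prices $P$. The forward curve is a quadratic polynomial in $e^{-at}$ with limit $\tilde\theta>0$, so the deterministic model satisfies Assumption \ref{ass:rate}. Its Snell envelope is $\sup_{s\ge t}P(s)\le\E[\Gamma_t]$. For large $t$ the inequality is strict, because the left side is then $\E[\Lambda_t]$ and $\Pb[r_t<r^*]>0$. By Theorem \ref{thm:main}, the two values differ at least by an amount of order $n$ whenever $n\psi(x_n)$ is bounded. With negative rates, the yield curve does not even determine the term of order $n$.
\end{Remark}

\end{document}
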